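\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\tb}{\bar\tau}
\newcommand{\ob}{\bar\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Cov}{Cov}

\title{Variance Reduction as a Regularizer:\\ The Log-Determinant Bias of MARS and a\\ Separation from SGD in Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
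Variance reduction is usually judged by how quickly it reaches a stationary point. We show that in overparameterized models it also changes which minimizer is selected, and that this can decide whether the model generalizes. We study the MARS momentum of Yuan et al., which includes STORM and, in its one-gradient version, Nesterov's momentum. The step size, the momentum $\beta$ and the correction strength $\gamma$ are fixed, the batch size grows, and the gradient noise comes from noisy labels or a well-specified likelihood. The iterates then follow a gradient flow on the manifold of minimizers. Its potential is an explicit mixture of the trace-like regularizer known for SGD and a log-determinant of the Hessian, the latter with weight $4\beta\gamma/((1-\beta)^2+4\beta\gamma)$. For sparse regression with latent factors, fitted by a diagonal linear network, we prove that this nonconvex flow converges to the target under suitable hyperparameters. On one such problem in dimension $d$, MARS with any fixed $\gamma\in(0,1]$ learns from $O(\log^7 d)$ training examples. From the same starting point, SGD, heavy-ball momentum and the one-gradient version of MARS with the same $\gamma$ still fail with $\Omega(d)$ examples, at every stable step size and momentum.
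\end{abstract}

\section{Introduction}

The theory of variance reduction is mostly about speed. SPIDER \citep{spider} and STORM \citep{storm} find an $\varepsilon$-stationary point with about $\varepsilon^{-3}$ stochastic gradients, and this order is optimal \citep{arjevani}. For a long time these gains did not carry over to deep learning \citep{defazio}. \citet{mars} obtained practical gains with MARS, which multiplies the STORM correction by a factor $\gamma$ and combines it with a preconditioner. Two of their observations lie outside the scope of a stationarity rate. First, the correction improves \emph{test} performance: on CIFAR-100 they report accuracies of $73.70\%$ for AdamW, $76.97\%$ for the one-gradient approximation of MARS-AdamW, and $77.38\%$ for the exact method. Second, the effect appears at $\gamma=0.025$, far below the value $\gamma=1$ of STORM.

An overparameterized model has a manifold of minimizers, and gradient noise moves the iterates slowly along it. For SGD with label noise, this motion decreases the trace of the Hessian \citep{blanc,damian,lwa}. At small step sizes, heavy-ball momentum does the same \citep{cowsik,wang}. One might expect variance reduction only to weaken this effect, and in separable classification it does restore the bias of the full-batch method \citep{ltz}. We therefore ask:
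\begin{center}
\textit{Does variance reduction have an implicit bias of its own,\\ and can that bias learn from fewer examples than the bias of SGD?}
\end{center}
Both answers are yes. Our contributions are the following.
\begin{itemize}
\item We determine the implicit regularizer of the MARS momentum in closed form, for the exact and the approximate version and for all stable hyperparameters (Theorem~\ref{thm:flow}). The correction moves weight from the regularizer of SGD to a term $\log\det(I+\kappa\nabla^2F)$. At $\beta=0.95$ and $\gamma=0.025$, this weight is already $0.97$.
\item We prove that the resulting flow recovers a sparse target from a start at which the model does not generalize (Theorem~\ref{thm:recover}). The features may contain latent factors of arbitrary strength. The log-determinant is a concave penalty, so the convexity arguments used for the trace do not apply, and we control the whole trajectory.
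\item We prove a separation in generalization (Theorem~\ref{thm:fail} and Corollary~\ref{cor:sep}). On one problem, exact MARS succeeds with polylogarithmically many training examples. SGD, heavy-ball momentum and MARS-approx with the same $\gamma$ fail with linearly many. The same problem separates Nesterov's momentum from heavy-ball momentum.
\end{itemize}

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a map $\Phi$ and a symmetric matrix $V$, we put $D^2\Phi[V]=\sum_{i,j}V_{ij}\partial_i\partial_j\Phi$, and $\nabla^3F[V]=D^2(\nabla F)[V]$. Scalar functions act on symmetric matrices through their eigenvalues. Throughout, $\alpha=1-\beta$.

\section{Preliminaries}

Let $F(x)=\EE f(x,\xi)$, and let $g_t(x)$ be the average of $\nabla f(x,\xi)$ over a fresh batch of $B$ independent samples. Fix $\eta>0$, $\beta\in[0,1)$ and $\gamma\in[0,1]$. With the identity preconditioner, the algorithm of \citet{mars} sets $m_0=0$ and $x_1=x_0$, and iterates
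\begin{equation}\label{eq:mars}
\begin{aligned}
c_t&=g_t(x_t)+\gamma\tfrac{\beta}{1-\beta}\big(g_t(x_t)-\hat g_t\big),\\
m_t&=\beta m_{t-1}+(1-\beta)\,c_t/\max\{1,\|c_t\|\},\qquad x_{t+1}=x_t-\eta m_t .
\end{aligned}
\end{equation}
\emph{MARS} takes $\hat g_t=g_t(x_{t-1})$ and so evaluates each batch twice. \emph{MARS-approx} takes $\hat g_t=g_{t-1}(x_{t-1})$, with $\hat g_1=0$. Apart from clipping, $\gamma=0$ gives heavy-ball momentum, $\beta=0$ gives SGD, and MARS with $\gamma=1$ has the STORM momentum. MARS-approx with $\gamma=1-\beta$ is Nesterov's momentum.

We work near a manifold $\Gamma$ of local minimizers and write $H(x)=\nabla^2F(x)$. We assume that
\begin{equation}\label{eq:fisher}
\Cov\big(\nabla f(x,\xi)\big)=\nu H(x)\qquad\text{for }x\in\Gamma .
\end{equation}
This holds for an interpolating model with square loss when fresh noise of variance $\nu$ is added to the labels. By the information identity, it also holds with $\nu=1$ at the global minimizers of a well-specified log-likelihood, such as an idealized language-modeling loss \citep{liu}. Under \eqref{eq:fisher}, SGD with a small step size follows the flow $\dot X=-\nabla_\Gamma\tr H(X)$, where $\nabla_\Gamma$ is the gradient projected onto the tangent space of $\Gamma$ \citep{lwa}.

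\section{Implicit Regularizer}

\subsection{General Form}
Define
\begin{equation}\label{eq:params}
\kappa=\frac{\beta\gamma\eta}{\alpha},\qquad
\lb=\frac{2(1+\beta)}{\eta(\alpha+2\beta\gamma)},\qquad
\omega=\frac{4\beta\gamma}{\alpha^2+4\beta\gamma}\times
\begin{cases}1&\text{for MARS},\\ \beta(1-\gamma)&\text{for MARS-approx}.\end{cases}
\end{equation}
The number $\lb$ is the threshold of linear stability, and $\Gamma^\circ=\{x\in\Gamma:\|H(x)\|<\lb\}$ is the stable part of $\Gamma$. On $\Gamma^\circ$ let
\begin{equation}\label{eq:R}
R(x)=\frac{\omega}{\kappa}\log\det\big(I+\kappa H(x)\big)-(1-\omega)\,\lb\,\log\det\big(I-H(x)/\lb\big).
\end{equation}
If $\beta\gamma=0$, then $\omega=0$ and the first term is omitted. Theorem~\ref{thm:flow} in Appendix~\ref{app:theory} shows that, as $B\to\infty$, the iterate $x_t$ tracks $X(t\Delta)$, where
\begin{equation}\label{eq:flow}
\dot X=-\nabla_\Gamma R(X),\qquad X(0)=x_0,\qquad \Delta=\frac{\nu\eta^2}{4B}.
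\end{equation}
The marginal penalty that $R$ places on a Hessian eigenvalue $\lambda$ is
\begin{equation}\label{eq:phi}
\varphi(\lambda)=\frac{\omega}{1+\kappa\lambda}+\frac{1-\omega}{1-\lambda/\lb}.
\end{equation}

\noindent\textbf{Why $\gamma$ changes the bias.}
Along an eigenvector with eigenvalue $\lambda$, the correction replaces the momentum $\beta$ by $\beta(1-\gamma\eta\lambda)$. It is therefore a friction that grows with the curvature. Both gradients in the correction use the same batch, so this friction adds no noise to leading order, and sharp directions fluctuate less. The drift along $\Gamma$ penalizes each eigenvalue in proportion to the variance in its direction. That variance is proportional to $\varphi(\lambda)$.

\begin{remark}
A fixed preconditioner $D\succ0$ is covered by the substitution $x\mapsto D^{1/2}x$, which preserves \eqref{eq:fisher} and replaces $H$ by $D^{-1/2}HD^{-1/2}$. We do not treat adaptive preconditioners.
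\end{remark}

\subsection{Instantiations}
The weight $\omega$ takes the following values.
\begin{center}
\begin{tabular}{lcc}
\toprule
Method & $\omega$ & Value at $\beta=0.95$\\
\midrule
Heavy ball ($\gamma=0$) & $0$ & $0$\\
STORM ($\gamma=1$) & $4\beta/(1+\beta)^2$ & $0.999$\\
MARS-approx, $\gamma=1$ & $0$ & $0$\\
Nesterov & $4\beta^3/(1+3\beta)$ & $0.89$\\
MARS, $\gamma=0.025$ & see \eqref{eq:params} & $0.97$\\
MARS-approx, $\gamma=0.025$ & see \eqref{eq:params} & $0.90$\\
\bottomrule
\end{tabular}
\end{center}
For $\omega=0$, formula \eqref{eq:R} is the regularizer of \citet{damian}, which tends to $\tr H$ as $\eta\to0$.

\medskip
\noindent\textbf{Connection between MARS and MARS-approx.}
For MARS, $\omega$ exceeds $1/2$ once $\gamma>(1-\beta)^2/(4\beta)$, which is about $7\cdot10^{-4}$ at $\beta=0.95$. At $\gamma=0.025$ we have $\kappa\lb=19$, so the logarithm is far from linear over the stable range of curvatures. The two versions differ only by the factor $\beta(1-\gamma)$ in $\omega$. This factor is close to one for small $\gamma$, but it forces $1-\omega\ge\gamma$ for MARS-approx. At a fixed $\gamma>0$, only the exact version can remove the trace-like term.

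\medskip
\noindent\textbf{Connection between MARS and Bayesian evidence.}
Consider square loss on $n$ examples drawn with probabilities $p_i>0$. Suppose that the Jacobian $J$ of the $n$ predictions has rank $n$, so that $H=J^\top\diag(p)J$ on $\Gamma$. For MARS we have $\kappa(1-\omega)\le\eta\alpha/4$. Hence $\kappa\varphi(\lambda)\to1/\lambda$ as $\beta\to1$, for fixed $\eta,\gamma>0$ and $0<\lambda<2/(\gamma\eta)$. The product of the nonzero eigenvalues of $H$ is $\det(JJ^\top)\prod_ip_i$. Therefore, wherever $\gamma\eta\|H\|<2$,
\[
\kappa\nabla_\Gamma R\longrightarrow\nabla_\Gamma\log\det(JJ^\top).
\]
The limit does not depend on how the examples are weighted or duplicated. By the coarea formula, $\det(JJ^\top)^{-1/2}$ is the density on $\Gamma$ of a flat prior conditioned on fitting the data. The limiting flow thus increases an Occam factor in the sense of \citet{mackay}.

\section{Generalization}

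\subsection{Setup}\label{sec:setup}
We use the diagonal linear network, the standard model for comparing implicit biases \citep{woodworth,haochen,lwa}. The matrix $A\in\RR^{n\times d}$, with $n\le d$ and $d\ge2$, has independent rows $A_i\sim N(0,I+\Sigma)$ and columns $a_1,\dots,a_d$. The matrix $\Sigma\succeq0$ describes latent factors. The labels are $y=Aw^*$ for a unit vector $w^*$ with support $S$ of size $k$.

The parameter is $x=(u,v)\in\RR^{2d}$, and the predictor is $w(x)$ with $w_j=u_j^2-v_j^2$. A sample $\xi=(i,\epsilon)$ consists of a uniform index and an independent random sign, and
\[
f(x,\xi)=\tfrac12\big(\langle A_i,w(x)\rangle-y_i-\epsilon\big)^2 .
\]
The test error of $w$ is $(w-w^*)^\top(I+\Sigma)(w-w^*)\ge\|w-w^*\|^2$.

Almost surely $A$ has rank $n$. Then $\Gamma=\{u,v>0,\ Aw=y\}$ satisfies the assumptions of Appendix~\ref{app:theory} with $\nu=1$. All methods start at the same point $x_0\in\Gamma$, given by
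\[
u_j^2=\tfrac12e^{a_j^\top h_0},\qquad v_j^2=\tfrac12e^{-a_j^\top h_0},\qquad
h_0=\arg\min_h\Big\{\sum_j\cosh(a_j^\top h)-y^\top h\Big\}.
\]
This is the interpolant selected by gradient flow from $u=v=2^{-1/2}\mathbf 1$ \citep{woodworth}.

\subsection{Results}
Theorem~\ref{thm:recover} shows that the flow converges to $w^*$ when the log-determinant dominates and the latent factors are spread over many coordinates. For the separation, let half of the features share one factor of variance $d$, and let the target be the normalized difference of two of those features. The zero predictor then has test error $1$. In the large-batch limit, with high probability over the data, we obtain the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Training examples & Test error\\
\midrule
MARS, any fixed $\gamma\in(0,1]$ & $C\log^7d\le n\le d/(C\log^7d)$ & tends to $0$\\
Nesterov & $C\log^7d\le n\le d/(C\log^7d)$ & tends to $0$\\
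MARS-approx, fixed $\gamma\in(0,1]$ & $C\log d\le n\le c\gamma^2d$ & stays above $1/2$\\
SGD, heavy ball & $C\log d\le n\le cd$ & stays above $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows hold for suitable $\eta$ and $\beta$. The last two hold for all $\eta$ and $\beta$ that are stable at $x_0$.

To see the mechanism, put $z_j=u_j^2+v_j^2$ and $K=A\diag(z)A^\top$. The trace charges feature $j$ the price $\|a_j\|^2$. Features that carry the shared factor are expensive, so SGD discards them and memorizes the labels with the others. The log-determinant charges $a_j^\top K^{-1}a_j$. The shared factor is a large eigendirection of $K$, so it costs almost nothing.

The separation compares optimizers from a common start, without explicit regularization. It is not a hardness result for the regression problem, which unweighted $\ell_1$ minimization also solves.

\section{Conclusion}
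The gradient correction in MARS changes the implicit regularizer, and the parameters in \eqref{eq:params} describe the change exactly. On a regression problem with one latent factor, this reduces the number of training examples from linear to polylogarithmic in the dimension. Our results concern the large-batch limit from a start on the manifold of minimizers, and they give no explicit bound on the batch size. Adaptive preconditioners, and generalization guarantees for deeper networks, remain open.

\section*{Impact Statement}
This work is theoretical, and we foresee no direct societal consequences.

\appendix

\section{Related Work}

\noindent\textbf{Variance Reduction Methods.}
Recent theory continues to focus on oracle complexity. \citet{peng} prove tight finite-sum bounds under individual smoothness. \citet{chayti} analyze randomized and scaled corrections, and discuss an analysis of the factor $\gamma$ by Shulgin et al.\ through a similarity condition. On implicit bias, \citet{ltz} show that variance-reduced steepest descent reaches the same maximum-margin solution as its full-batch version. In our setting the full-batch method does not move on $\Gamma$, and MARS differs both from it and from SGD.

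\medskip
\noindent\textbf{Implicit Bias of Gradient Noise.}
The limit-map method behind Theorem~\ref{thm:flow} is due to \citet{katz} and was brought to SGD by \citet{lwa}. The regularizer for $\omega=0$, including heavy-ball momentum, is due to \citet{damian}. Other slow dynamics are known for Local SGD \citep{gu} and Adam \citep{lwl}. A log-determinant drift appears in \citet{lwa} for isotropic noise, together with a Brownian motion on $\Gamma$. Here it arises from the optimizer, under the same noise that gives SGD the trace. \citet{gitman} compute stationary covariances on quadratics for quasi-hyperbolic momentum, which includes MARS-approx. The interpretation of a gradient difference as curvature-dependent friction is familiar from deterministic acceleration \citep{shi}.

\medskip
\noindent\textbf{Generalization in Sparse Models.}
\citet{haochen} and \citet{lwa} separate label-noise SGD from gradient descent for isotropic features. \citet{wen} show that a small trace need not imply generalization. The representation in Lemma~\ref{lem:dual} follows \citet{woodworth} and \citet{pesme}. Log-determinant penalties are used explicitly in sparse Bayesian learning \citep{tipping}, and \citet{wipf} observed that they compensate for correlated features. \citet{kelner} show that latent factors make variance-based weights unsuitable for the Lasso, and our hard instance is of this kind. We are not aware of an earlier derivation of \eqref{eq:R} for $\omega>0$, or of an earlier separation of this kind between a variance-reduced method and SGD.

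\section{Theoretical Analysis}\label{app:theory}

\subsection{The Limiting Flow}

\begin{assumption}[Regularity]\label{as:reg}
$F$ is $C^\infty$ and $\EE\nabla f(x,\xi)=\nabla F(x)$. The map $x\mapsto\nabla f(x,\xi)$ is continuous in mean square, and $\EE\|\nabla f(x,\xi)\|^8$ is locally bounded.
\end{assumption}

\begin{assumption}[Manifold of Minimizers]\label{as:man}
$\Gamma$ is a smooth embedded submanifold on which $\nabla F=0$, $H\succeq0$ and $\ker H(x)=T_x\Gamma$.
\end{assumption}

\begin{assumption}[Noise Covariance]\label{as:noise}
Identity \eqref{eq:fisher} holds for some $\nu>0$.
\end{assumption}

\begin{theorem}\label{thm:flow}
Suppose that Assumptions~\ref{as:reg}--\ref{as:noise} hold. Fix $\eta>0$, $\beta\in[0,1)$, $\gamma\in[0,1]$ and either version of \eqref{eq:mars}. If $X:[0,\bar s]\to\Gamma^\circ$ solves \eqref{eq:flow}, then
\[
\max_{0\le t\le\bar s/\Delta}\|x_t-X(t\Delta)\|\longrightarrow0\quad\text{in probability as }B\to\infty .
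\]
\end{theorem}

\subsection{Recovery and Separation}
The remaining results concern the model and the starting point of Section~\ref{sec:setup}. The constants $C$ (large) and $c$ (small) are absolute, and may differ between statements.

\begin{theorem}\label{thm:recover}
Suppose that the orthogonal projection onto the range of $\Sigma$ has diagonal entries at most $\mu/d$, where $\mu\ge1$, and that $|w_j^*|\ge1/d$ for $j\in S$. Let
\[
\min\{n,\ d/n\}\ge C\mu^2k^2\log^7d,\qquad \Xi=(d+\|\Sigma\|)^C .
\]
With probability at least $1-1/d$ over $A$, the following holds for all hyperparameters with
\begin{equation}\label{eq:regime}
\kappa\ge\Xi,\qquad\lb\ge\Xi,\qquad\kappa(1-\omega)\le1/\Xi .
\end{equation}
The point $x_0$ lies in $\Gamma^\circ$, the flow \eqref{eq:flow} exists for all $s\ge0$, and $w(X(s))\to w^*$ as $s\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:fail}
Let $d$ be even, $\mathcal I=\{1,\dots,d/2\}$, $\Sigma=b^2\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal I}^\top$ with $b>0$, and $w^*=(1,-1,0,\dots,0)/\sqrt2$. Let $C\log d\le n\le cd$. With probability at least $1-1/d$ over $A$, the following holds for all hyperparameters such that $x_0\in\Gamma^\circ$ and $n\le c(1-\omega)^2b^2$:
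\[
\|w(X(s))-w^*\|\ge3/4\qquad\text{for every }s\ge0 .
\]
\end{theorem}

\begin{corollary}\label{cor:sep}
Take the problem of Theorem~\ref{thm:fail} with $b^2=d$, and fix $\gamma\in(0,1]$. Each statement below holds with probability at least $1-1/d$ over $A$.
\begin{enumerate}
\item[(i)] Let $\min\{n,d/n\}\ge C\log^7d$. There are $\eta$ and $\beta$ such that, for every $\varepsilon>0$ and all sufficiently large $\bar s$, the MARS iterate at step $\lfloor\bar s/\Delta\rfloor$ has test error at most $\varepsilon$ with probability tending to one as $B\to\infty$. The same holds for Nesterov's momentum.
\item[(ii)] Let $C\log d\le n\le cd$. For SGD and heavy-ball momentum with any $\eta,\beta$ such that $x_0\in\Gamma^\circ$, and for any $\bar s$, all iterates up to step $\bar s/\Delta$ have test error at least $1/2$ with probability tending to one as $B\to\infty$. If $n\le c\gamma^2d$, the same holds for MARS-approx with strength $\gamma$.
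\end{enumerate}
\end{corollary}

\section{Proof of Theorems}
We use four lemmas, which are proved in Appendix~\ref{app:lemmas}. The first is a form of a result of \citet{falconer}.

\begin{lemma}\label{lem:limit}
Let $\Psi$ be a $C^\infty$ map of a Euclidean space to itself, with a smooth embedded manifold $\mathcal M$ of fixed points. Suppose that at each point of $\mathcal M$, all but $\dim\mathcal M$ eigenvalues of $D\Psi$ lie in the open unit disc. For every compact $\mathcal K\subset\mathcal M$ there are an open set $U\supset\mathcal K$ and an integer $N$ such that
\[
\dist(\Psi^N(Y),\mathcal M)\le\tfrac12\dist(Y,\mathcal M)\qquad(Y\in U),
\]
and $\Phi=\lim_{t\to\infty}\Psi^t$ is a $C^3$ map from $U$ to $\mathcal M$.
\end{lemma}

\begin{lemma}\label{lem:var}
Let $0<\lambda<\lb$ and $\beta_\lambda=\beta(1-\gamma\eta\lambda)$. Let $e_t$ be centered, uncorrelated scalars of variance $\nu\lambda$. The recursion
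\[
\chi_{t+1}=(1+\beta_\lambda-\eta\alpha\lambda)\chi_t-\beta_\lambda\chi_{t-1}-\eta\times
\begin{cases}\alpha e_t&\text{for MARS},\\(\alpha+\beta\gamma)e_t-\beta\gamma e_{t-1}&\text{for MARS-approx}\end{cases}
\]
has both characteristic roots in the open unit disc. Its stationary variance is $\nu\eta\varphi(\lambda)/2$.
\end{lemma}

\begin{lemma}\label{lem:dual}
In the model of Section~\ref{sec:setup}, suppose that $x_0\in\Gamma^\circ$. Then the flow \eqref{eq:flow} exists for all $s\ge0$. Along it, let $z_j=u_j^2+v_j^2$ and
\[
K=A\diag(z)A^\top,\qquad W=\tfrac{16}{n}\varphi(4K/n),\qquad M(s)=\int_0^sW,\qquad Q_j=a_j^\top Ma_j\ge0 .
\]
There is a continuous $h(s)\in\RR^n$ with $h(0)=h_0$ such that, with $r_j=a_j^\top h$,
\begin{equation}\label{eq:dual}
w_j=e^{-Q_j}\sinh r_j,\qquad z_j=e^{-Q_j}\cosh r_j\le|w_j|+e^{-Q_j}.
\end{equation}
Moreover $w_jr_j\ge0$ for every $j$, and
\begin{equation}\label{eq:id}
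\sum_jw_jr_j=\sum_jw_j^*r_j=h^\top y .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:design}
Under the hypotheses of Theorem~\ref{thm:recover}, put
\[
\tb=20\log d,\qquad\delta=\frac{10^{-3}}{\sqrt k\,\tb},\qquad p=\frac{c_1\delta}{\mu\log d},
\]
where $c_1$ is a small absolute constant. With probability at least $1-1/d$, we have $\|A\|\le3(d+\|\Sigma\|)$, and there is a symmetric matrix $0\prec T\preceq I$ such that the columns $\tilde a_j$ of $TA$ satisfy:
\begin{enumerate}
\item[(a)] $\|d^{-1}\sum_{j\notin S}\tilde a_j\tilde a_j^\top-I\|\le\delta/4$;
\item[(b)] $|\tilde a_i^\top\tilde a_j/n-\mathbf 1\{i=j\}|\le\delta/(2\sqrt k)$ for all $i,j$;
\item[(c)] $\|\sum_{j\in E}\tilde a_j\tilde a_j^\top\|\le\delta d/4$ for every index set with $|E|\le pd$;
\item[(d)] for every symmetric $M$ with $\|M\|\le2\tb/n$, at most $pd/2$ indices $j$ have $|\tilde a_j^\top M\tilde a_j-\tr M|>\delta/8$.
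\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:flow}}
\begin{proof}
We study the recursion without clipping, and check at the end that clipping is not triggered. Eliminating $m_t$ gives
\[
x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta(\alpha+\beta\gamma)g_t(x_t)+\eta\beta\gamma\hat g_t .
\]
For MARS let $e_t=0$. For MARS-approx let $e_0=0$ and $e_t=g_t(x_t)-\nabla F(x_t)$. The state $Y_t=(x_{t+1},x_t,e_t)$ satisfies $Y_t=\Psi(Y_{t-1})+\zeta_t$, where
\[
\Psi(x,x',e)=\big(x+\beta(x-x')-\eta(\alpha+\beta\gamma)\nabla F(x)+\eta\beta\gamma(\nabla F(x')+e),\ x,\ 0\big).
\]
Given the past, $\zeta_t$ is an average of $B$ independent centered vectors. By Assumption~\ref{as:reg}, its covariance is $\mathsf C(Y_{t-1})/B$ for a continuous function $\mathsf C$, and its eighth moment is $O(B^{-4})$, locally uniformly in $Y_{t-1}$. We identify $x\in\Gamma^\circ$ with the fixed point $(x,x,0)$ of $\Psi$.

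\emph{Step 1: linearization.} Fix $x\in\Gamma^\circ$. Let $L=D\Psi(x)$, and let $P$ be the orthogonal projection onto $\ker H$. The map $L$ splits into $3\times3$ blocks along the eigenvectors of $H$. For an eigenvalue $\lambda>0$, the block has eigenvalue $0$ and the two roots of Lemma~\ref{lem:var}. For $\lambda=0$ it has eigenvalues $1,\beta,0$, and the eigenvector for $1$ is tangent to $\Gamma^\circ$. So Lemma~\ref{lem:limit} applies with $\mathcal M=\Gamma^\circ$ and $\mathcal K=X([0,\bar s])$.

Let $x\in\Gamma^\circ\cap U$. Since $\Phi\circ\Psi=\Phi$ near $x$ and $\Phi$ fixes $\Gamma^\circ$, we have $D\Phi(x)=\lim_tL^t$. On $\ker H$, with $e=0$, the linearized recursion conserves $x_{t+1}-\beta x_t$. Hence
\begin{equation}\label{eq:DPhi}
D\Phi(x)(q,0,0)=Pq/\alpha\qquad\text{for every vector }q.
\end{equation}

\emph{Step 2: the drift.} At $x$, the noise is $(-\eta\alpha e,0,0)$ for MARS and $(-\eta(\alpha+\beta\gamma)e,0,e)$ for MARS-approx, where $\Cov e=\nu H/B$. The range of $\mathsf C=\mathsf C(x)$ therefore lies in the blocks with $\lambda>0$. It follows that
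\begin{equation}\label{eq:nodiff}
D\Phi\,\mathsf C\,D\Phi^\top=0,
\end{equation}
and that $V=\sum_{t\ge0}L^t\mathsf C(L^t)^\top$ converges and satisfies $V-LVL^\top=\mathsf C$. The noise is uncorrelated across the eigenvectors of $H$. By Lemma~\ref{lem:var}, the first two diagonal blocks of $V$ are thus
\[
V_{11}=V_{22}=\tfrac{\nu\eta}{2}\,\varphi(H)(I-P).
\]
Differentiate $\Phi\circ\Psi=\Phi$ twice and contract with $V$. This gives $D^2\Phi[\mathsf C]=D\Phi\big(D^2\Psi[V]\big)$. As $V_{11}=V_{22}$, we have $D^2\Psi[V]=(-\eta\alpha\nabla^3F[V_{11}],0,0)$. By \eqref{eq:DPhi},
\[
D^2\Phi[\mathsf C]=-\tfrac{\nu\eta^2}{2}\,P\,\nabla^3F[\varphi(H)(I-P)].
\]
For a tangent vector $q$, the derivative of $R$ along $q$ is $\tr(\varphi(H)\,\partial_qH)$. Differentiating $HP=0$ along $\Gamma$ gives $P(\partial_qH)P=0$, so inserting $I-P$ into this trace does not change it. We conclude that
\begin{equation}\label{eq:drift}
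\tfrac1{2B}D^2\Phi[\mathsf C]=-\Delta\,\nabla_\Gamma R(x).
\end{equation}

\emph{Step 3: the state stays near $\Gamma^\circ$.} Choose $\varepsilon_0>0$ such that the closed $2\varepsilon_0$-neighborhood of $\mathcal K$ lies in $U$. Modify $\Phi$ outside this neighborhood so that it is defined everywhere and has bounded derivatives up to order three. Put $Z_t=\Phi(Y_t)$. Let $t_*$ be the first $t$ such that
\[
t=\lfloor\bar s/\Delta\rfloor,\qquad\text{or}\qquad\|Y_t-X(t\Delta)\|>\varepsilon_0,\qquad\text{or}\qquad\dist(Y_t,\Gamma^\circ)>B^{-1/5}.
\]
By the eighth-moment bound and a union bound over $O(B)$ steps, with probability $1-O(1/B)$ we have $\|\zeta_t\|\le B^{-1/4}$ for all $t\le t_*$. On this event, Lemma~\ref{lem:limit} and the local Lipschitz continuity of $\Psi$ give
\[
\dist(Y_{t+N},\Gamma^\circ)\le\tfrac12\dist(Y_t,\Gamma^\circ)+O(B^{-1/4})\qquad(t+N\le t_*).
\]
Since $Y_0$ is a fixed point, the distance is $O(B^{-1/4})$ during the first $N$ steps, and hence for all $t\le t_*$. Consecutive states then differ by $O(B^{-1/4})$, so $Y_{t_*}$ is still in the region where $\Phi$ was not modified. As $\Phi$ is Lipschitz and fixes $\Gamma^\circ$ there,
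\begin{equation}\label{eq:close}
\max_{t\le t_*}\big(\dist(Y_t,\Gamma^\circ)+\|Y_t-Z_t\|\big)=O(B^{-1/4}).
\end{equation}

\emph{Step 4: conclusion.} Let $t<t_*$ and let $B$ be large. Then $Z_t$ lies in a fixed compact subset of $\Gamma^\circ\cap U$, both $Y_t$ and $\Psi(Y_t)$ are within $O(B^{-1/5})$ of $Z_t$, and $\Phi(\Psi(Y_t))=Z_t$. Taylor's formula gives
\[
Z_{t+1}-Z_t=D\Phi(\Psi(Y_t))\zeta_{t+1}+\tfrac12D^2\Phi(\Psi(Y_t))[\zeta_{t+1}\zeta_{t+1}^\top]+O(\|\zeta_{t+1}\|^3).
\]
By \eqref{eq:drift}, the conditional mean of this increment is $-\Delta\nabla_\Gamma R(Z_t)+o(1/B)$. By \eqref{eq:nodiff}, its conditional second moment is $o(1/B)$. Both errors are uniform. Doob's inequality over $O(B)$ steps therefore gives
\[
\max_{t\le t_*}\Big\|Z_t-x_0+\Delta\sum_{i<t}\nabla_\Gamma R(Z_i)\Big\|\to0\quad\text{in probability}.
\]
The field $\nabla_\Gamma R$ is Lipschitz on compact subsets of $\Gamma^\circ$, so Gronwall's inequality yields $\max_{t\le t_*}\|Z_t-X(t\Delta)\|\to0$ in probability. Together with \eqref{eq:close}, this shows that $t_*=\lfloor\bar s/\Delta\rfloor$ with probability tending to one, and proves the stated convergence. Finally, by \eqref{eq:close}, both $m_t=(x_t-x_{t+1})/\eta$ and $c_t=(m_t-\beta m_{t-1})/\alpha$ are $O(B^{-1/4})$. So clipping is not triggered on this event.
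\end{proof}

\subsection{Proof of Theorem~\ref{thm:recover}}
\begin{proof}
We work on the event of Lemma~\ref{lem:design} and use the notation of Lemma~\ref{lem:dual}. The hypotheses imply that $d$ is large and that $\max\{1/d,k/n\}\le\delta$.

\emph{Step 1: whitening.} After multiplying time by a constant, we have
\[
W=(K+\varepsilon_1I)^{-1}+\varepsilon_2\Big(I-\frac{4K}{n\lb}\Big)^{-1},\qquad
\varepsilon_1=\frac n{4\kappa},\qquad\varepsilon_2=\frac{4\kappa(1-\omega)}{n\omega}.
\]
Suppose that $\max_jz_j\le d^{22}$. Then $\|K\|\le9d^{22}(d+\|\Sigma\|)^2$. For $C$ large, \eqref{eq:regime} gives $\omega\ge1/2$, $\varepsilon_1\le d^{-21}$, $4\|K\|/n\le\lb/2$ and $2\varepsilon_2\|K\|\le\delta$. Thus the point is in $\Gamma^\circ$, and
\begin{equation}\label{eq:sandwich}
(K+d^{-21}I)^{-1}\preceq W\preceq(1+\delta)K^{-1}\qquad\text{whenever }\max_jz_j\le d^{22}.
\end{equation}
Now replace $A,y,K$ by $TA,Ty,TKT$, and replace $h,W,M$ by $T^{-1}h$, $T^{-1}WT^{-1}$, $T^{-1}MT^{-1}$. The quantities $w_j,z_j,r_j,Q_j$ are unchanged. So \eqref{eq:dual} and \eqref{eq:id} still hold, and \eqref{eq:sandwich} still holds because $T^2\preceq I$. From now on the columns $a_j$ satisfy (a)--(d).

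Let $A_S$ consist of the columns in $S$, and let $\Pi$ project onto the orthogonal complement of their span. Property (b) gives
\begin{equation}\label{eq:inco}
\tfrac n2I\preceq A_S^\top A_S\preceq2nI,\qquad
\|(I-\Pi)a_j\|^2\le\tfrac2n\|A_S^\top a_j\|^2\le\delta^2n\quad(j\notin S).
\end{equation}
Taking $\ell_1$ norms in $A_S^\top A_S(w_S^*-w_S)=A_S^\top A_{S^c}w_{S^c}$ and using (b) again, we get
\begin{equation}\label{eq:nsp}
\|w_S-w_S^*\|_1\le\sqrt k\,\delta\,\|w_{S^c}\|_1\le\tfrac18\|w_{S^c}\|_1 .
\end{equation}

\emph{Step 2: the irrelevant features stay balanced.} Let $\tau=\tr M$. We claim that, as long as $\tau\le\tb$,
\begin{equation}\label{eq:boot}
\max_{j\notin S}|Q_j-\tau|\le\tfrac1{10},\qquad\max_{j\in S}Q_j\le\tau+\tfrac1{10},\qquad\|M\|\le\frac{2\tb}n,\qquad\max_{j\notin S}|r_j|\le1 .
\end{equation}
At $s=0$ we have $M=0$, and \eqref{eq:dual} and \eqref{eq:id} hold by the definition of $x_0$. With (a), they give $\frac d2\|h\|^2\le h^\top y\le\sqrt{2n}\|h\|$, so $|r_j|\le4n/d$ for all $j$. Thus \eqref{eq:boot} holds strictly at $s=0$, and $x_0\in\Gamma^\circ$. By continuity, it suffices to assume \eqref{eq:boot} on $[0,s]$ and to deduce strict inequalities at $s$.

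First we bound the coordinates in $S$. Let $j$ maximize $|r_j|$ over $S$. By \eqref{eq:id}, $w_jr_j\le\sqrt k|r_j|$, and so $\sinh|r_j|\le\sqrt k\,e^{\tb+1/10}\le d^{21}$. Hence $|r_j|\le2\tb$, all coordinates of $z$ are at most $d^{22}$, and \eqref{eq:sandwich} applies. By \eqref{eq:inco},
\[
\|(I-\Pi)h\|\le3\tb\sqrt{k/n}.
\]

Next put $\rho=de^{-\tau}$ and define
\[
K_0=\sum_{j\notin S}z_ja_ja_j^\top=\frac\rho d\sum_{j\notin S}\pi_ja_ja_j^\top,\qquad
\hat K=\frac\rho d\sum_{j\notin S}\hat\pi_ja_ja_j^\top,
\]
where $\pi_j=e^{\tau-Q_j}\cosh r_j$ and $\hat\pi_j=e^{\tau-Q_j}\sinh(r_j)/r_j$, with $\sinh(0)/0=1$. These weights lie in $[1/2,2]$, so by (a) the spectrum of $\hat K/\rho$ lies in $[1/4,4]$. Since $\hat Kh=\sum_{j\notin S}w_ja_j=A_S(w_S^*-w_S)$, we have
\begin{equation}\label{eq:orth}
\Pi\hat Kh=0 .
\end{equation}
Pairing \eqref{eq:orth} with $\Pi h$ gives $\|\Pi h\|\le16\|(I-\Pi)h\|$. Therefore
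\begin{equation}\label{eq:hbound}
\|h\|\le51\,\tb\sqrt{k/n}.
\end{equation}

Call $j\notin S$ exceptional if $|Q_j-\tau|>\delta/8$ or $r_j^2>\delta/8$. By (d), at most $pd/2$ indices are of the first kind. By (a), at most $16d\|h\|^2/\delta$ are of the second kind. This is at most $pd/2$, by \eqref{eq:hbound} and $n\ge C\mu k^2\log^5d$. The weights $\pi_j,\hat\pi_j$ differ from $1$ by at most $1$ at exceptional indices, and by at most $\delta/4$ at the others. Properties (a) and (c) now give
\begin{equation}\label{eq:bulk}
\|K_0/\rho-I\|\le\delta,\qquad\|\hat K/\rho-I\|\le\delta .
\end{equation}
By \eqref{eq:orth} and \eqref{eq:bulk}, $\|\Pi h\|\le\delta\|h\|$. So for $j\notin S$,
\[
|r_j|\le\|(I-\Pi)a_j\|\|h\|+\|a_j\|\|\Pi h\|\le3\delta\sqrt n\,\|h\|\le153\,\delta\tb\sqrt k<1 .
\]

It remains to improve the bounds on $Q_j$ and $M$. We have $K=K_0+A_S\diag(z_S)A_S^\top$ and $d^{-21}\le\delta\rho$. Thus \eqref{eq:sandwich} and \eqref{eq:bulk} imply
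\[
(1-2\delta)\,\Pi/\rho\preceq W\preceq(1+3\delta)\,I/\rho .
\]
By (b) and \eqref{eq:inco}, both $\dot\tau=\tr W$ and $\dot Q_j=a_j^\top Wa_j$ for $j\notin S$ lie in $[(1-4\delta)n/\rho,(1+4\delta)n/\rho]$. The upper bound on $\dot Q_j$ also holds for $j\in S$. Hence
\[
|\dot Q_j-\dot\tau|\le9\delta\dot\tau\quad(j\notin S),\qquad\dot Q_j\le(1+9\delta)\dot\tau\quad(j\in S),\qquad\|W\|\le\frac{3\dot\tau}{2n}.
\]
Integrating, and using $9\delta\tb<1/10$, makes the first three inequalities of \eqref{eq:boot} strict. This proves the claim. Since $\dot\tau\ge n/(2d)$, the value $\tau=\tb$ is reached at a finite time $s_1$.

\emph{Step 3: convergence.} Let $Q_-=\min_{j\notin S}Q_j$ and $Q_+=\max_{j\in S}Q_j$. At time $s_1$ we have $Q_+\le Q_-+1/5$, and $Q_-\ge19\log d$ from then on. Consider a time $s\ge s_1$ at which $Q_+\le Q_-+1$, and put $\mathcal E=\|w_{S^c}\|_1$. Recall that $r_j=\arsinh(e^{Q_j}w_j)$. We apply, in this order, Jensen's inequality, \eqref{eq:id}, the monotonicity of $\arsinh$, and \eqref{eq:nsp}:
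\begin{align*}
\mathcal E\arsinh\big(e^{Q_-}\mathcal E/d\big)&\le\sum_{j\notin S}w_jr_j=\sum_{j\in S}(w_j^*-w_j)r_j\\
&\le\sum_{j\in S}(w_j^*-w_j)\arsinh(e^{Q_j}w_j^*)\le\tfrac18\mathcal E\,(Q_++1)\le\tfrac12\mathcal E\,Q_- .
\end{align*}
It follows that $\mathcal E\le\frac d2e^{-Q_-/2}$, and therefore
\begin{equation}\label{eq:err}
\|w-w^*\|_1\le d\,e^{-Q_-/2}\le d^{-8}.
\end{equation}
By \eqref{eq:dual}, $\sum_{j\notin S}z_j\le d^{-8}$, and $1/(2d)\le z_j\le3$ for $j\in S$. So \eqref{eq:sandwich} applies. For $j\in S$, the inequality $K\succeq z_ja_ja_j^\top$ gives $\dot Q_j\le(1+\delta)/z_j\le4d$. For $j\notin S$,
\[
\dot Q_j\ge\frac{\|\Pi a_j\|^2}{\|K_0\|+d^{-21}}\ge\frac{n/2}{3nd^{-8}}=\frac{d^8}6>4d .
\]
Thus $Q_+-Q_-$ decreases, the condition $Q_+\le Q_-+1$ persists for all $s\ge s_1$, and $Q_-\to\infty$. By \eqref{eq:err}, $w\to w^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}
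\begin{proof}
Write $a_j=\mathsf g_j+b\,\mathsf g_0\mathbf 1\{j\in\mathcal I\}$, where $\mathsf g_0,\dots,\mathsf g_d$ are independent standard Gaussian vectors in $\RR^n$. Then $y=(\mathsf g_1-\mathsf g_2)/\sqrt2$. With probability at least $1-1/d$,
\[
\tfrac n2\le\|\mathsf g_j\|^2\le2n\ \text{ for all }j,\qquad\|y\|^2\le2n,\qquad\sum_{j\notin\mathcal I}|a_j^\top h|\ge\tfrac d4\|h\|\ \text{ for all }h .
\]
The first two bounds are chi-squared tail estimates. In the third, the sum has mean $d/\sqrt{2\pi}$ for a unit vector $h$. Its largest deviation over the sphere has expectation $O(\sqrt{nd})$, by symmetrization and contraction. This deviation is a $\sqrt d$-Lipschitz function of the Gaussian vectors, so the bound follows from Gaussian concentration and $n\le cd$.

Put $\ob=1-\omega$. For $c$ small, the hypothesis gives $\ob b\ge1600\sqrt n$. Let $\bar K=n\lb/4$ and $W_0=(I-K/\bar K)^{-1}$. We multiply time by a constant so that $W=\varphi(4K/n)$. Then
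\[
I\preceq W_0,\qquad\ob W_0\preceq W\preceq W_0 .
\]
For $j\in\mathcal I$ we have $\|a_j\|\le2b\sqrt n$ and $a_j^\top\mathsf g_0/\|\mathsf g_0\|\ge b\sqrt n/2$. Since $z_j\ge1$ at $s=0$ and $x_0\in\Gamma^\circ$,
\[
\bar K>\|K(0)\|\ge b^2nd/8 .
\]
Let $\bar Q=\max_{j\notin\mathcal I}Q_j$. By \eqref{eq:dual}, \eqref{eq:id} and Jensen's inequality over the indices $j\notin\mathcal I$,
\begin{equation}\label{eq:hfail}
e^{-\bar Q}\,\frac{d\|h\|}4\sinh\frac{\|h\|}2\le\sum_jw_jr_j\le\sqrt{2n}\,\|h\|,
\qquad\text{so}\qquad\sinh\frac{\|h\|}2\le\frac{6\sqrt n}d\,e^{\bar Q}.
\end{equation}

\emph{Step 1: while $\bar Q\le1$.} By \eqref{eq:hfail}, $\|h\|\le33\sqrt n/d$. Since $|r_j|\ge\arsinh|w_j|$, we obtain $\sum_j|w_j|\arsinh|w_j|\le47n/d$. For $c$ small, this gives $\|w\|\le1/4$. So the theorem holds in this phase, and $z_j\le2$ for all $j$.

We claim that $a_j^\top W_0a_j\ge b^2n\|W_0\|/49$ for $j\in\mathcal I$. If $\|W_0\|\le2$, this follows from $\|a_j\|^2\ge b^2n/4$. Otherwise let $q$ be a top unit eigenvector of $K$, and hence of $W_0$. Then
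\[
b^2nd/16\le q^\top Kq\le2d\max_j(a_j^\top q)^2 .
\]
Columns outside $\mathcal I$ have norm at most $\sqrt{2n}$, so the maximum is attained in $\mathcal I$. Any two columns in $\mathcal I$ differ by at most $2\sqrt{2n}$. Hence $|a_j^\top q|\ge b\sqrt n/7$ for all $j\in\mathcal I$, which proves the claim. For $j\notin\mathcal I$ we have $a_j^\top W_0a_j\le2n\|W_0\|$. Therefore
\begin{equation}\label{eq:rates}
\min_{j\in\mathcal I}\dot Q_j\ge\frac{\ob b^2}{100}\max_{j\notin\mathcal I}\dot Q_j .
\end{equation}
The first case of this argument shows that \eqref{eq:rates} also holds at any later time with $\|W_0\|\le2$.

\emph{Step 2: after $\bar Q$ reaches $1$.} Let $s_1$ be this time, and consider the conditions
\begin{equation}\label{eq:boot2}
Q_j\ge\ob b^2\bar Q/100\quad(j\in\mathcal I),\qquad\bar Q\le1+8Q_j/\ob\quad(j\notin\mathcal I).
\end{equation}
They hold at $s_1$. They persist as long as $\|W_0\|\le2$, by \eqref{eq:rates} and because then $\ob n/2\le\dot Q_j\le4n$ for $j\notin\mathcal I$. We show that they imply $\|W_0\|\le4/3$, so that by continuity they hold for all $s\ge s_1$.

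By \eqref{eq:hfail}, $\|h\|\le4\bar Q$. For $j\in\mathcal I$ this gives $|r_j|\le8b\sqrt n\,\bar Q\le Q_j/2$, and so
\begin{equation}\label{eq:dead}
|w_j|\le z_j\le e^{-Q_j/2}\le e^{-8b}\qquad(j\in\mathcal I).
\end{equation}
For $j\notin\mathcal I$ with $|r_j|\le\max\{1,Q_j\}$, we have $z_j\le2$. The remaining indices $j\notin\mathcal I$ have $|r_j|\ge\ob\bar Q/9$ by \eqref{eq:boot2}. By \eqref{eq:id}, their values $|w_j|$ sum to at most $36\sqrt{2n}/\ob\le b$. Thus $\sum_{j\notin\mathcal I}z_j\le d+b$, and
\[
\|K\|\le2n(d+b)+2b^2nd\,e^{-8b}\le b^2nd/32\le\bar K/4 .
\]
This gives $\|W_0\|\le4/3$. Hence \eqref{eq:dead} holds for all $s\ge s_1$. Since $w^*$ is a unit vector supported on two coordinates of $\mathcal I$, we get $\|w-w^*\|\ge3/4$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sep}}
\begin{proof}
For (i), Theorem~\ref{thm:recover} applies with $\mu=k=2$, and it remains to satisfy \eqref{eq:regime}. For MARS take $\eta=1/(\gamma\Xi)$ and $\alpha=\gamma/(2\Xi^2)$. Then $\kappa\ge\Xi$, $\lb\ge\Xi$, and $\kappa(1-\omega)\le\eta\alpha/4\le1/\Xi$. For Nesterov's momentum,
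\[
\kappa=\beta\eta,\qquad\lb\ge\frac1{\eta\alpha},\qquad1-\omega=\frac{\alpha(1+2\beta)^2}{1+3\beta}\le\frac{9\alpha}4,
\]
so $\eta=2\Xi$ and $\alpha=1/(5\Xi^2)$ suffice.

For (ii), apply Theorem~\ref{thm:fail}. We have $\omega=0$ for SGD and heavy-ball momentum, and $1-\omega\ge\gamma$ for MARS-approx. The test error along the flow is then at least $9/16>1/2$. In both parts, Theorem~\ref{thm:flow} transfers the conclusion from the flow to the iterates.
\end{proof}

\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:limit}}
\begin{proof}
At a point of $\mathcal M$, the matrix $L=D\Psi$ is the identity on the tangent space. By the spectral hypothesis, $L^t$ converges to a projection $L^\infty$ onto that space, uniformly on $\mathcal K$. Let $C_1=1+\sup_{t,\mathcal K}\|L^t\|$ and $q=(4C_1)^{-12}$. Choose $N$ with $\|L^N-L^\infty\|\le q/2$ on $\mathcal K$, and put $\Theta=\Psi^N$.

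Expand $\Theta$ about the nearest point of $\mathcal M$. On a small neighborhood of $\mathcal K$, this gives
\[
\dist(\Theta(Y),\mathcal M)\le q\dist(Y,\mathcal M),\qquad\|\Theta(Y)-Y\|=O(\dist(Y,\mathcal M)),\qquad\|D\Theta\|\le C_1 .
\]
Orbits from a smaller neighborhood $U$ therefore stay in this one and converge to a point of $\mathcal M$. Moreover, $\Theta^{t+1}-\Theta^t=O(q^t)$ uniformly on $U$. The limit is a fixed point of $\Psi$, so $\Psi^t$ has the same limit.

By the chain rule and induction on $j\le4$, the $j$th derivative of $\Theta^t$ is $O((2C_1)^{jt})$. On a ball in $U$, the interpolation inequality $\|g\|_{C^3}\le C'\|g\|_{C^0}^{1/4}\|g\|_{C^4}^{3/4}$ then gives
\[
\|\Theta^{t+1}-\Theta^t\|_{C^3}=O\big(q^{t/4}(2C_1)^{3t}\big)=O(8^{-t}).
\]
These bounds are summable, so the limit is $C^3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}
\begin{proof}
The definitions \eqref{eq:params} give
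\[
1-\beta_\lambda=\alpha(1+\kappa\lambda),\qquad2(1+\beta_\lambda)-\eta\alpha\lambda=2(1+\beta)(1-\lambda/\lb).
\]
Hence $|\beta_\lambda|<1$ and $|1+\beta_\lambda-\eta\alpha\lambda|<1+\beta_\lambda$. This is the criterion for both roots to lie in the open unit disc.

For MARS, the Yule--Walker equations give the lag-one correlation $1-\eta\alpha\lambda/(1+\beta_\lambda)$ and the variance
\[
V_0=\frac{\eta^2\alpha^2\nu\lambda\,(1+\beta_\lambda)}{(1-\beta_\lambda)\,\eta\alpha\lambda\,\big(2(1+\beta_\lambda)-\eta\alpha\lambda\big)}
=\frac{\nu\eta}2\cdot\frac{1+\beta_\lambda}{(1+\beta)(1+\kappa\lambda)(1-\lambda/\lb)} .
\]
Let $\theta=\beta\gamma/\alpha$. If $\chi_t$ is the stationary solution for MARS, then $(1+\theta)\chi_t-\theta\chi_{t-1}$ is the stationary solution for MARS-approx. Its variance is
\[
V_0\Big(1+\frac{2\theta(1+\theta)\eta\alpha\lambda}{1+\beta_\lambda}\Big).
\]
If $\beta\gamma=0$, the claim follows. Otherwise, divide either variance by $\nu\eta/2$. The result is a rational function of $\lambda$ with an affine numerator, denominator $(1+\kappa\lambda)(1-\lambda/\lb)$, and value $1$ at $\lambda=0$. It therefore has the form \eqref{eq:phi} for some $\omega$, which we read off at $\lambda=-1/\kappa$, where $\beta_\lambda=1$. For MARS,
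\[
\omega=\frac2{(1+\beta)\big(1+1/(\kappa\lb)\big)}=\frac{4\beta\gamma}{\alpha^2+4\beta\gamma}.
\]
For MARS-approx, this is multiplied by $1-(1+\theta)\alpha=\beta(1-\gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
On $\Gamma$ we have $H=J^\top J/n$ with $J=2[A\diag(u),\,-A\diag(v)]$. The nonzero eigenvalues of $H$ are thus those of $4K/n$. So on $\Gamma^\circ$, $R$ agrees with a function of $z$ whose partial derivatives are $a_j^\top Wa_j/4$. The normal space of $\Gamma$ is the row space of $J$. Consequently there is a continuous multiplier $\ell(s)\in\RR^n$ such that
\[
\frac{d}{ds}\log u_j^2=-a_j^\top Wa_j+a_j^\top\ell,\qquad\frac{d}{ds}\log v_j^2=-a_j^\top Wa_j-a_j^\top\ell .
\]
Integration gives \eqref{eq:dual} with $h=h_0+\int_0^s\ell$. Pairing $Aw=Aw^*=y$ with $h$ gives \eqref{eq:id}.

For global existence, note that $R$ does not increase along the flow. Every eigenvalue contributes a nonnegative amount to each term of \eqref{eq:R}, and $\omega<1$. Hence $\|H\|$ stays bounded away from $\lb$, so $K$, $z$ and $W$ stay bounded. Then $Q_j=O(s)$, and $u_jv_j=e^{-Q_j}/2$ keeps $u$ and $v$ bounded away from zero on bounded time intervals. On such intervals the solution stays in a compact subset of $\Gamma^\circ$, so it exists for all time.
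\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}
\begin{proof}
We use standard Gaussian tail bounds \citep{vershynin}. In particular, for $l\le l'$, the singular values of an $l\times l'$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt{l'}$, except with probability $2e^{-t^2/2}$. Each event below fails with probability $O(d^{-2})$, and $d$ is large, so together they hold with probability at least $1-1/d$. The first event is $\|A\|\le3\sqrt{d(1+\|\Sigma\|)}\le3(d+\|\Sigma\|)$.

Write $A=G+A_0$, where $G$ is standard Gaussian with columns $\mathsf g_j$, and $A_0$ is independent of $G$ with rows distributed as $N(0,\Sigma)$. Condition on $A_0$ and set
\[
T=(I+A_0A_0^\top/d)^{-1/2}.
\]
Then $\tilde a_j=T\mathsf g_j+\ell_j$, where $\ell_j$ is the $j$th column of $TA_0$. The matrix $TA_0$ has norm at most $\sqrt d$, and its rows lie in the range of $\Sigma$. Therefore
\begin{equation}\label{eq:latent}
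\|\ell_j\|^2\le\mu,\qquad\frac1d\sum_j\ell_j\ell_j^\top=I-T^2,\qquad\tr(I-T^2)\le\mu .
\end{equation}

\emph{Property (b).} Bernstein's inequality and a union bound give $\mathsf g_i^\top T^2\mathsf g_j=\mathbf 1\{i=j\}\tr T^2+O(\sqrt{n\log d})$ for all $i,j$. By \eqref{eq:latent}, the terms of $\tilde a_i^\top\tilde a_j$ that contain $\ell_i$ or $\ell_j$ are $O(\sqrt{n\mu})$, and $|\tr T^2-n|\le\mu$. The error in (b) is thus $O(\sqrt{\mu\log d/n})$. This is small enough, because $n\ge C\mu k^2\log^3d$.

\emph{Property (a).} By \eqref{eq:latent},
\[
\frac1d\sum_j\tilde a_j\tilde a_j^\top-I=T\Big(\frac{GG^\top}d-I\Big)T+\frac1d\big(TGA_0^\top T+TA_0G^\top T\big).
\]
The first term has norm $O(\sqrt{n/d})$. So does the second, because $\|TA_0\|\le\sqrt d$ and the restriction of $G$ to the row space of $A_0$ has norm $O(\sqrt n)$. By (b), removing the columns in $S$ changes the left side by at most $2n/d$. Now (a) follows from $d/n\ge Ck\log^2d$.

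\emph{Property (c).} A union bound over the at most $d^{|E|}$ sets of each size gives $\|G_E\|\le\sqrt n+\sqrt{|E|}+\sqrt{8|E|\log d}$ for every $E$. With \eqref{eq:latent}, we obtain
\[
\Big\|\sum_{j\in E}\tilde a_j\tilde a_j^\top\Big\|=O(n+|E|\,\mu\log d).
\]
This proves (c), if we first take $c_1$ small and then take $C$ large.

\emph{Property (d).} For a fixed symmetric $M$,
\[
\tilde a_j^\top M\tilde a_j-\tr M=\big(\mathsf g_j^\top TMT\mathsf g_j-\tr(TMT)\big)+2\ell_j^\top MT\mathsf g_j+\ell_j^\top M\ell_j-\tr\big(M(I-T^2)\big).
\]
The four terms have second moments at most $2\|M\|_F^2$, $4\|M\ell_j\|^2$, $\mu\|M\ell_j\|^2$ and $\mu\|M\|_F^2$. Since $\sum_j\|M\ell_j\|^2\le d\|M\|_F^2$,
\begin{equation}\label{eq:fourth}
\sum_j\EE\big(\tilde a_j^\top M\tilde a_j-\tr M\big)^2\le32\mu d\,\|M\|_F^2 .
\end{equation}
To make this uniform in $M$, we use the matrix Chernoff bound \citep{tropp}. It states that independent positive semidefinite matrices $X_j$ of size $l$ and norm at most $L_0$ satisfy
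\[
\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le l\,2^{-t/L_0}\qquad\text{for }t\ge2e\Big\|\sum_j\EE X_j\Big\| .
\]
Take $X_j=\phi_j\phi_j^\top$ with $\phi_j=\mathrm{vec}(\tilde a_j\tilde a_j^\top-I)\,\mathbf 1\{\|\tilde a_j\|^2\le2n\}$. Then $l=n^2$ and $L_0=5n^2$, and \eqref{eq:fourth} gives $\|\sum_j\EE X_j\|\le32\mu d$. By (b), the truncation is inactive. Hence, simultaneously for all symmetric $M$,
\[
\sum_j\big(\tilde a_j^\top M\tilde a_j-\tr M\big)^2=O(\mu d+n^2\log d)\,\|M\|_F^2 .
\]
If $\|M\|\le2\tb/n$, then $\|M\|_F^2\le4\tb^2/n$. The number of indices in (d) is therefore
\[
O\Big(d\Big(\frac\mu n+\frac{n\log d}d\Big)k\log^4d\Big).
\]
Since $p$ is of order $1/(\mu\sqrt k\log^2d)$, this is at most $pd/2$ when $\min\{n,d/n\}\ge C\mu^2k^2\log^7d$.
\end{proof}

\end{document}
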